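# Real Coins and the Size of Stochastic Integer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegelmann showed that coins with real probabilities supply logarithmic advice to recurrent networks with rational weights, whereas networks with integer weights recognize only regular languages, with or without coins. We determine what coins are worth in the integer case when size is counted. Throughout, inputs are binary and the error on every input is at most a fixed $\varepsilon\in(0,\frac12)$. On inputs of doubly exponential length, an integer network of size $N$ can retrieve any one of $2^{N-O(\sqrt N)}$ arbitrary bits stored in the probability of a single coin. Conversely, $O(2^N)$ digits of the probability determine its language. Replacing a real coin by fair coins can therefore cost exponentially many neurons. For probabilistic automata with $n$ states, we show that the number of recognizable languages is $2^{\Theta(n^3)}$ and that their VC dimension is $\Theta(n^3)$. Finally, each such automaton is simulated, on inputs of all lengths, by one deterministic integer network of size polynomial in $n$. The worst-case cost of removing the coins from an integer network of size $N$ is thus $2^{\Theta(N)}$, where Rabin's theorem gives a doubly exponential bound.

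## 1. INTRODUCTION

This paper studies how much information a network of binary neurons can obtain from the probability of a coin.

Siegelmann [Sie99] classified stochastic recurrent networks by their weights. With rational weights, a network can count the heads in a long sequence of tosses. In time $T$ it learns about $\log T$ digits of the probability, and these digits act as advice. With integer weights, the network has a fixed finite memory and recognizes only regular languages. In that classification, coins make no difference to integer networks.

We ask whether this equivalence can be strengthened to preserve size, even up to a polynomial. There is some reason to expect that at least the real probabilities can be removed cheaply. A network of $N$ binary neurons can count only to $2^N$, so counting heads reveals $O(N)$ digits, and that many digits can be wired into a network with fair coins. We show that a network can in fact read nearly $2^N$ digits.

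### 1.1. Integer Networks

The neurons start at $0$ and are updated in parallel by

$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)).\tag{1}$$

Here the $u_j$ are binary input lines and all weights are integers. The activations are then binary, and each neuron is a threshold gate. In a *stochastic* network some of the lines are *coins*: at each step, such a line is $1$ with its own fixed real probability, independently of everything else. The *size* of a network is the number of its neurons and coins.

### 1.2. Main Results

We first treat probabilistic automata with bounded error. With $n$ states there are $\Theta(n^2)$ transition probabilities, and we show that they can carry $\Theta(n)$ usable bits each, simultaneously. Such automata therefore recognize $2^{\Theta(n^3)}$ languages. The corresponding numbers for deterministic and nondeterministic automata are $2^{\Theta(n\log n)}$ and $2^{\Theta(n^2)}$ [DKS02].

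We then show that one coin can supply $2^{N-O(\sqrt N)}$ bits to an integer network of size $N$, and never more than $O(2^N)$.

Neither construction counts heads. The input spells out a long formula, which is evaluated on coin tosses. Evaluating it iterates a chaotic map on the probability, and the stored bits are the itinerary of that probability. The device cannot generate the formula itself, and its error must be small on every word, so it has to detect any corruption of the formula. Evaluation and checking each require almost all of its memory, and we arrange for them to share it.

Our last result limits the advantage of coins. Rabin [Rab63] converts an $n$-state automaton with bounded error into a deterministic one with $2^{O(n)}$ states. General translations of $K$-state automata into networks require $K^{\Omega(1)}$ neurons [ADO91, Ind95], so this route gives exponentially many neurons. We show that polynomially many suffice. The simulating network tracks a rounded state distribution, while a slow computation in the background removes the accumulated rounding error.

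### 1.3. Coins and Finite Memory

Hellman and Cover [HC70] proved that an automaton which sees only coin tosses needs $\Omega(p(1-p)/\Delta)$ states to distinguish probability $p$ from $p+\Delta$. Away from $0$ and $1$, it resolves only a number of digits proportional to its bits of memory. Aaronson and Drucker [AD11] showed that a coin gives a polynomial-space machine only polynomial advice, even without a time bound. These results do not apply here, because our input is far longer than the memory and can serve as a clock.

It is known that a trusted clock helps. Cover [Cov69] studied time-varying tests with finite memory, and Brody and Verbin [BV10] studied coin tests by narrow branching programs. The amplification of probabilities by read-once formulas goes back to [MS56, Val84]. Checking a sequence of strings or configurations by random fingerprints is also classical [Fre83, DS92]. We use these ideas, together with the usual itinerary argument for interval maps [LY75].

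The closest construction is that of Dimitrijevs and Yakaryılmaz [DY17]. Their real-time machines check an input clock by fingerprints and read a real coin. They do so by counting heads, and the number of digits read is linear in the work space. Here it is exponential, with an asymptotically optimal exponent.

Ambainis [Amb96] and Freivalds [Fre08] studied how many deterministic *states* Rabin's conversion requires; the latter also used nonconstructive codes inside automata. Those bounds do not determine the information carried by the probabilities, or the circuit size needed for determinization. To our knowledge, the three theorems below are new.

### 1.4. Organization of the Paper

Section 2 fixes the definitions, and Section 3 states the results. Sections 4 and 5 develop the tools for reading a probability and checking an input. Sections 6–8 prove the three theorems. Section 9 lists the remaining gaps.

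## 2. PRELIMINARIES: AUTOMATA AND NETWORKS

Fix $\varepsilon\in(0,\frac12)$, and put

$$\gamma=1-2\varepsilon,\qquad \delta=\varepsilon/4.$$

Implied constants may depend on $\varepsilon$. We write $[k]=\{1,\dots,k\}$. The norm of a row vector is its $\ell_1$ norm, and the norm of a matrix is the largest norm of a row.

### 2.1. Probabilistic Automata

**Definition 2.1.** An $n$-state *probabilistic automaton* consists of an initial distribution $\pi$, a stochastic matrix $M_a$ for each letter $a$, and a column $\eta\in[0,1]^n$. For $\omega=a_1\cdots a_k$ let $M_\omega=M_{a_1}\cdots M_{a_k}$ and $v_\omega=\pi M_\omega$. The acceptance probability is $f(\omega)=v_\omega\eta$. The automaton *$\varepsilon$-recognizes* $L$ if $f\ge1-\varepsilon$ on $L$ and $f\le\varepsilon$ on all other words.

Requiring a single initial state and a set of final states would increase $n$ to at most $2n+1$, which does not affect our results.

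Write $u\sim\omega$ if $uz\in L\Leftrightarrow\omega z\in L$ for all words $z$.

**Lemma 2.2** ([Rab63]). *If an $n$-state automaton $\varepsilon$-recognizes $L$, then $\sim$ has at most $K(n)=\lceil1+2/\gamma\rceil^n$ classes.*

*Proof.* If $u\not\sim\omega$, then $\gamma\le|f(uz)-f(\omega z)|\le\|v_u-v_\omega\|$ for some $z$. The open balls of radius $\gamma/2$ around the vectors of pairwise inequivalent words are therefore disjoint. They lie in the ball of radius $1+\gamma/2$ around the origin. Compare volumes. ∎

We use three standard consequences, with $K=K(n)$:

- Every class contains a word shorter than $K$.
- Inequivalent words are separated by a suffix shorter than $K$.
- Two distinct languages with at most $K$ classes each differ on a word shorter than $K^2$.

### 2.2. Recognition by Networks

A word $\omega$ arrives on a data line, one letter per step, while a validation line is $1$. Afterwards both lines are $0$. The decision is the value of a data output neuron at the first time a validation output neuron is $1$. As in [Sie99], every run must decide at a time depending only on $|\omega|$. The network *$\varepsilon$-recognizes* $L$ if on every word its decision is wrong with probability at most $\varepsilon$.

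A network with $N$ neurons defines an automaton with $2^N$ states and the same acceptance probabilities. The states are the activation vectors, with the deciding ones made absorbing. The entry $\eta_q$ is the probability of acceptance from $q$ once the input has ended.

## 3. THE MAIN RESULTS

### 3.1. Automata with Real Probabilities

Let $\mathcal L_n$ be the class of binary languages $\varepsilon$-recognized by $n$-state automata.

**Theorem 1.** *For all sufficiently large $n$ there is a set of $\Omega(n^3)$ words, each of length $2^{O(n)}$, all of whose subsets belong to $\mathcal L_n$. Conversely, there is a constant $C$ such that two $n$-state automata which both $\varepsilon$-recognize languages, and whose corresponding entries differ by at most $2^{-Cn}$, recognize the same language.*

*Consequently $|\mathcal L_n|=2^{\Theta(n^3)}$, and $\mathcal L_n$ has VC dimension $\Theta(n^3)$.*

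**Corollary 3.1.** *Some finite language in $\mathcal L_n$ has both of the following properties.*

1. *If it is $\varepsilon$-recognized by a $k$-state automaton whose entries are quotients of $\ell$-bit integers, then $k^2\ell=\Omega(n^3)$. In particular, $O(n)$ states require $\Omega(n)$ digits.*
2. *If it is $\varepsilon$-recognized by an automaton with entries in $\{0,\frac12,1\}$, that automaton has $\Omega(n^3/\log n)$ states.*

### 3.2. Networks with One Real Coin

**Theorem 2.** *For all sufficiently large $N$ there are an integer network of size at most $N$ with exactly one coin, a number $D=2^{N-O(\sqrt N)}$, and words $\omega_1,\dots,\omega_D$ of length $2^{O(D)}$ with the following property. For every $\beta\in\{0,1\}^D$, some probability of the coin makes the network $\varepsilon$-recognize a finite language $L_\beta$ with*

$$\omega_k\in L_\beta\iff\beta_k=1\qquad(k\in[D]).$$

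*Conversely, there is a constant $C$ such that if an integer network of size $N$ $\varepsilon$-recognizes languages under two assignments of probabilities that differ by at most $2^{-C2^N}$ on each coin, then these languages are equal.*

Logarithmic precision suffices for a computation of length $T$ [Sie99, Corollary 4.1]. Theorem 2 shows that $\Omega(\log T)$ digits can already matter to a network of only $(1+o(1))\log_2\log_2T$ binary neurons.

**Corollary 3.2.** *Some $L_\beta$ requires size $2^{N/3-O(\sqrt N)}$ in every integer network with only fair coins that $\varepsilon$-recognizes it, whatever its weights and decision time.*

### 3.3. Deterministic Networks

**Theorem 3.** *Every language in $\mathcal L_n$, $n\geq2$, is recognized by a deterministic integer network of size $n^{O(1)}$, which reads one letter per step and decides within $n^{O(1)}$ steps after the input ends.*

*Hence every language $\varepsilon$-recognized by a stochastic integer network of size $N$ is recognized by a deterministic integer network of size $2^{O(N)}$. For some such languages, size $2^{N-O(\sqrt N)}$ is necessary.*

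Table I collects the bounds for networks.

**TABLE I.** Worst-case bounds for integer networks of size $N$ with real coins

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Digits of a coin needed to determine the language | $2^{N-O(\sqrt N)}$ | $O(2^N)$ |
| Size of an equivalent integer network with fair coins | $2^{N/3-O(\sqrt N)}$ | $2^{O(N)}$ |
| Size of an equivalent deterministic integer network | $2^{N-O(\sqrt N)}$ | $2^{O(N)}$ |

## 4. READING A REAL PROBABILITY

A *formula* is either a leaf or a word $[F_1\cdots F_k]$, where $k\ge1$ and the $F_i$ are formulas. Each occurrence of a leaf receives an independent random bit. A bracketed formula has value $1$ exactly when all its $F_i$ have value $0$. Its *depth* is the nesting depth of its brackets.

Formulas can be evaluated from left to right with one counter $t\ge0$, updated as follows.

| Item read | If $t=0$ | If $t>0$ |
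|---|---|---|
| $[$ | $0$ | $t+1$ |
| $]$ | $1$ | $t-1$ |
| leaf | the value of the leaf | $t$ |

**Lemma 4.1.** *Reading a formula from $t>0$ returns the counter to $t$. Reading it from $t=0$ leaves its value in the counter, and the counter never exceeds the depth plus one.*

*Proof.* Use induction on the formula; leaves are immediate. Consider $[F_1\cdots F_k]$. From $t>0$ the counter goes to $t+1$, returns there after each $F_i$, and ends at $t$. Along the way it rises by at most the depth.

From $0$, the counter is $0$ after each $F_i$ until one of them has value $1$. It is $1$ after that subformula and after each later one. The closing bracket interchanges $0$ and $1$, which gives the correct value. Each $F_i$ is entered with $t\le1$, which gives the bound. ∎

Write $F^r$ for $r$ consecutive copies of $F$. For positive integers $r,r_1,r_2$ define

$$Y(F)=[F^r],\qquad \Phi(F)=\big[\,Y(F)^{r_1}\,[\,Y(F)^{r_2}\,]\,\big].$$

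The operation $\Phi$ adds three to the depth. If $F$ has value $1$ with probability $x$, then $\Phi(F)$ has value $1$ with probability

$$g(x)=(1-y)^{r_1}\big(1-(1-y)^{r_2}\big),\qquad y=(1-x)^r.$$

Powers of $\Phi$ and $g$ denote iteration. Let $I_0=[\delta,2\delta]$ and $I_1=[1-2\delta,1-\delta]$. These intervals are disjoint, since $\delta<\frac18$.

**Lemma 4.2.** *There are constants $r\ge2$, $r_1$, $r_2$ and nonempty closed intervals $I_\beta$, one for each nonempty binary word $\beta$, such that*

$$p\in I_\beta\ \Longrightarrow\ g^{k-1}(p)\in I_{\beta_k}\qquad(1\le k\le|\beta|).\tag{2}$$

*Distinct words of equal length have disjoint intervals.*

*Proof.* Put $r_1=\lceil(1-\frac32\delta)^{-r}\rceil$ and $r_2=\lceil(\frac32\delta)^{-r}\rceil$. We have

$$1-r_1y-e^{-r_2y}\le g(x)\le\min(e^{-r_1y},\,r_2y).$$

Let $r\to\infty$. At $x=\delta$ we have $r_1y\to\infty$, and at $x=1-\delta$ we have $r_2y\to0$. At $x=2\delta$ and $x=1-2\delta$ we have $(2\delta)^r\le y\le(1-2\delta)^r$, so $r_1y\to0$ and $r_2y\to\infty$. For a large fixed $r$, therefore,

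$$g(\delta),\,g(1-\delta)\le\delta,\qquad g(2\delta),\,g(1-2\delta)\ge1-\delta.$$

By continuity, each of $g(I_0)$ and $g(I_1)$ contains $I_0\cup I_1$.

Suppose that $|\beta|=k$ and $g^{k-1}(I_\beta)=I_{\beta_k}$, as holds for $k=1$. For $a\in\{0,1\}$, the image $g^k(I_\beta)$ contains $I_a$. Some closed subinterval of $I_\beta$ is then mapped exactly onto $I_a$; call it $I_{\beta a}$. The nesting of the intervals gives (2), and (2) gives disjointness. ∎

Thus, if the leaves have probability $p\in I_\beta$, the formula $\Phi^{k-1}(\text{leaf})$ evaluates to $\beta_k$ with error at most $2\delta$. The counter takes only $O(k)$ values.

## 5. CHECKING THE INPUT

On an arbitrary formula the acceptance probability may be close to $\frac12$. We now give a way to restrict the evaluator to the intended formulas. Its cost in states will be added to that of the evaluator, rather than multiplied by it.

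### 5.1. Transcripts

A *generator* $G$ is a deterministic one-tape Turing machine with a write-only output over an alphabet $\Sigma$. On input $y\in\{0,1\}^m$, $m\ge2$, it stays within the $m$ input cells, whose two ends are marked. It keeps $y$ on a separate track, prints at most one letter per step, and halts with output $G(y)$. By enlarging the tape alphabet, every total function computable in linear work space has a generator.

Configurations are words $c\in\Gamma^m$, for a fixed alphabet $\Gamma$. Let $c^+$ be the next configuration. If $c$ is halting, let $c^+$ be the initial configuration with the same input track. A *record* is a word

$$\langle c,c^+\rangle\ \triangleleft^{\,k}\ o(c).\tag{3}$$

Here $c$ is a configuration of any length, $\langle c,c^+\rangle$ is written letter by letter over $\Gamma\times\Gamma$, and $\triangleleft$ is a new letter repeated $k\ge0$ times. The closing letter $o(c)$ is $\#$ if $c$ is halting. Otherwise it is the letter printed in this step, or $\bot$ if none is printed.

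Fix a power of two $J\ge2/\delta$. A sequence of records is *well formed* if it starts with an initial configuration, contains exactly $J$ letters $\#$, and ends with $\#$. These letters divide it into $J$ *rounds*. The relation between $c$ and $c^+$ can be checked locally, so a fixed deterministic automaton recognizes the well-formed words.

Now fix $m$. A record (3) is *faulty* if $|c|\ne m$, or $k\ne m$, or it has a predecessor whose second configuration differs from $c$. The well-formed words without faulty records are exactly the *transcripts* $w(y)$, $y\in\{0,1\}^m$, where $w(y)$ lists the computation on $y$ exactly $J$ times. Distinct inputs have distinct transcripts, all of length $2^{O(m)}$. In each round of $w(y)$, the letters from $\Sigma$ spell $G(y)$.

### 5.2. The Checker

The checker keeps one pointer, which serves both as its position in a record and as its random seed.

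**Definition 5.1.** Let $H$ be a vector space over $\mathbb F_2$, and let $Q\ge1$. A *labeling* is a pair of maps $\lambda:[Q+m]\times\Gamma\to H$ and $\mu:[Q+m]\to H$. For $s\in[Q]$ and $c\in\Gamma^m$ put

$$h_s(c)=\sum_{i=1}^m\lambda(s+i,c_i).$$

A fixed or random labeling is *good* if, for an independent uniform $s\in[Q]$:

- **(L1)** $\Pr[h_s(c)=h_s(c')]\le\delta$ whenever $c\ne c'$;
- **(L2)** $\Pr[\,s+e+\Delta\in[Q+m]\text{ and }\mu(s+e+\Delta)=\mu(s+e)\,]\le\delta$ for $e\in\{0,m\}$ and every integer $\Delta\ne0$.

When started, the checker draws the labeling and $s$. It stores $\mu(s)$ and $\mu(s+m)$, and sets its pointer $q$ to $s$. It keeps no other copy of $s$. It processes each record as follows.

1. On a pair $(a,a')$, it increments $q$. It then adds $\lambda(q,a)$ and $\lambda(q,a')$ to two sums, which are zero at the start of the record.
2. When the pairs end, it compares $\mu(q)$ with $\mu(s+m)$. If it has processed a previous record, it also compares the first sum with the second sum of that record.
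3. On each $\triangleleft$, it decrements $q$.
4. On the closing letter, it compares $\mu(q)$ with $\mu(s)$.

It rejects if a comparison fails or if $q$ leaves $[Q+m]$.

Given a probabilistic automaton $E$ over $\Sigma$, define the procedure $\operatorname{Check}(E)$. It tests well-formedness throughout, and it chooses $j\in[J]$ uniformly at the start. In round $j$ it runs $E$ on the letters from $\Sigma$ and retains only the one-bit verdict. It runs the checker on the rounds before $j$, and runs it afresh on the rounds after $j$. It accepts if the word is well formed, neither run of the checker rejects, and $E$ accepts.

Besides a constant amount of control information, the procedure stores the choice of labeling, $O(1)$ elements of $H$, and *either* a pointer *or* a state of $E$.

**Lemma 5.2.** *With a good labeling, $\operatorname{Check}(E)$ accepts $w(y)$ with probability $f_E(G(y))$. It accepts every word that is not a transcript with probability at most $2\delta$.*

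*Proof.* On a transcript every comparison succeeds, which gives the first claim. Words that are not well formed are rejected.

In any remaining word, consider the first faulty record. With probability at least $1-2/J$, round $j$ contains neither this record nor its predecessor, if it has one. Fix such a $j$. A single run of the checker then processes these records. All earlier records have the right lengths, so the run enters the faulty record with $q=s$.

If $|c|\ne m$, apply (L2) with $e=m$ and $\Delta=|c|-m$. If $|c|=m$ and $k\ne m$, apply (L2) with $e=0$ and $\Delta=m-k$. Otherwise apply (L1). In each case the record passes with probability at most $\delta$. The acceptance probability is thus at most $2/J+\delta\le2\delta$. ∎

From now on, all letters are written in a fixed-length binary code, and invalid encodings are rejected. This adds only a constant amount of control information.

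## 6. AUTOMATA WITH REAL PROBABILITIES

We first find a labeling that can be built into the transition table.

**Lemma 6.1.** *There is a fixed good labeling with $Q=O(m)$ and $|H|=O(1)$.*

*Proof.* Let $H$ have dimension $\lceil2/\delta\rceil$, and choose all labels independently and uniformly.

Fix $c\ne c'$, and let $i$ be the last position where they differ. The difference $h_s(c)-h_s(c')$ contains the label $\lambda(s+i,c_i)$, which occurs in none of the differences for smaller $s$. The $Q$ differences are therefore independent and uniform.

Likewise, fix $e$ and $\Delta$. Those differences $\mu(s+e+\Delta)-\mu(s+e)$ that are defined are independent and uniform, because the larger of the two positions increases with $s$.

In either case, the probability that more than $\delta Q$ differences vanish is at most $2^Q|H|^{-\delta Q}\le2^{-Q}$. There are at most $|\Gamma|^{2m}+4(Q+m)$ nonvacuous conditions. This is less than $2^Q$ when $Q$ is a sufficiently large constant multiple of $m$. ∎

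With this labeling, if $E$ has $k$ states then $\operatorname{Check}(E)$ is a binary automaton with $O(k+m)$ states.

*Proof of Theorem 1.* (1) *The lower bound.* Let $\nu\ge1$, and let $\beta(i,j,k)$, for $i,j,k\in[\nu]$, be arbitrary bits. Choose distinct words $\tau_1,\dots,\tau_\nu\in\{0,1\}^\nu$, numbered so that the disjoint intervals $I_{\tau_j}$ lie in increasing order. Choose

$$p_{ij}\in I_{\tau_j\beta(i,j,1)\cdots\beta(i,j,\nu)}\subseteq I_{\tau_j}.$$

Then $p_{i1}<\dots<p_{i\nu}$. Put $p_{i0}=0$ and $p_{i,\nu+1}=1$.

We use the words $\Lambda_{ij}=\mathtt u^i\,\mathtt x\,\mathtt v^j\,\mathtt e$ as leaves. The automaton $E$ has the counter states $0,\dots,6\nu$, further states $U_1,\dots,U_\nu,V_0,\dots,V_{\nu+1}$, and a dead state. It starts in counter state $0$, and only counter state $1$ is accepting. Brackets act on the counter as in Section 4. Positive counter states ignore the four leaf letters. The remaining transitions are:

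- $\mathtt u$ takes $0$ to $U_1$, and $U_i$ to $U_{i+1}$ for $i<\nu$;
- $\mathtt x$ takes $U_i$ to $V_l$ with probability $p_{il}-p_{i,l-1}$, for $l\in[\nu+1]$;
- $\mathtt v$ takes $V_l$ to $V_{\max(l-1,0)}$;
- $\mathtt e$ takes $V_0$ to counter state $1$, and every other $V_l$ to counter state $0$.

Unspecified transitions lead to the dead state. From counter state $0$, the word $\Lambda_{ij}$ leads to $1$ exactly when $l\le j$, which has probability $p_{ij}$. So it acts as a leaf with that probability.

Let $m=3\nu$. On the input

$$y_{ijk}=1^i0^{\nu-i}\,1^j0^{\nu-j}\,1^k0^{\nu-k},$$

let $G$ print $\Phi^{\nu+k-1}(\Lambda_{ij})$, a formula of depth less than $6\nu$. On other inputs it prints nothing. Linear space suffices: $G$ keeps a stack of at most $2\nu$ positions in the fixed template of $\Phi$. The machine $G$ depends on neither $\nu$ nor $\beta$.

By Lemmas 4.1 and 4.2,

$$f_E(G(y_{ijk}))=g^{\nu+k-1}(p_{ij})\in I_{\beta(i,j,k)}.$$

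Also, $E$ rejects the empty word. By Lemma 5.2, $\operatorname{Check}(E)$ recognizes

$$\{w(y_{ijk}):\beta(i,j,k)=1\}$$

with error at most $2\delta\le\varepsilon$ on every word. It has $O(\nu)$ states. Taking $\nu$ to be a sufficiently small constant fraction of $n$ proves the first assertion.

(2) *The upper bound.* Suppose corresponding entries of two automata differ by at most $2^{-\ell}$. Replacing one factor at a time gives

$$|f(\omega)-f'(\omega)|\le(|\omega|+2)\,n\,2^{-\ell}.$$

If they $\varepsilon$-recognize different languages, the left side is at least $\gamma$ for some word shorter than $K(n)^2$. This is impossible for $\ell=Cn$ with a sufficiently large integer $C$.

An automaton has $2n^2+2n$ entries. Dividing the range of each into $2^{Cn}$ intervals gives $|\mathcal L_n|\le2^{Cn(2n^2+2n)}$. The VC dimension is at most $\log_2|\mathcal L_n|$, and part (1) exhibits a shattered set of size $\Omega(n^3)$. ∎

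*Proof of Corollary 3.1.* There are $2^{O(Z)}$ automata of the first kind with $k^2\ell\le Z$. There are $2^{O(k\log k)}$ automata of the second kind with at most $k$ states, since each row has at most two nonzero entries. With sufficiently small constants in the claimed bounds, the two families together cannot cover the $2^{\Omega(n^3)}$ finite languages of Theorem 1. ∎

## 7. NETWORKS WITH ONE REAL COIN

The random table of Lemma 6.1 is too large to wire into a small network. We replace it by an algebraic labeling that needs very little work space. Almost all the neurons can then be given to one register, which holds either the pointer or the counter.

### 7.1. An Explicit Labeling

Let $d$ be large, and put

$$b=d(d+1),\qquad m=\lfloor\delta2^b/8\rfloor,\qquad Q=2^b-2-m.$$

Write $\mathbb F=\mathbb F_2[X]/(P)$, where $P$ is a primitive polynomial of degree $b$, and let $\zeta$ be the class of $X$. We store a position $q\in[Q+m]$ as the $b$ coefficients of $\zeta^q$. The positions correspond bijectively to $\mathbb F\setminus\{0,1\}$.

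Let $\mathbb F'$ be the smallest field of characteristic two with at least $2b/\delta$ elements. For $\xi\in\mathbb F'$, let $\rho_\xi:\mathbb F\to\mathbb F'$ evaluate at $\xi$ the representing polynomial of degree less than $b$. This map is additive. For uniform $\xi$, it sends a given nonzero element to zero with probability at most $\delta/2$.

Put $H=(\mathbb F')^\Gamma$. Let $\mu(q)$ have $\rho_\xi(\zeta^q)$ in every coordinate. Let $\lambda(q,a)$ have $\rho_\xi\big(1/(1+\zeta^q)\big)$ in coordinate $a$, and zero elsewhere.

**Lemma 7.1.** *For uniform $\xi$ and large $d$, this labeling is good.*

*Proof.* Distinct positions are distinct field elements, which gives (L2).

Let $c\ne c'$. For some $a\in\Gamma$, the set $S$ of indices $i$ at which exactly one of $c_i,c'_i$ equals $a$ is nonempty. Coordinate $a$ of $h_s(c)-h_s(c')$ is $\rho_\xi(\psi(\zeta^s))$, where

$$\psi(Z)=\sum_{i\in S}\frac1{1+\zeta^iZ}.$$

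The summands have distinct poles, so $\psi$ is a nonzero rational function with fewer than $m$ zeros. No $\zeta^s$ with $s\in[Q]$ is a pole, since $2\le s+i\le2^b-2$. The probability in (L1) is therefore at most $m/Q+\delta/2\le\delta$. ∎

### 7.2. The Network

On input $1^k0^{m-k}$, with $k\in[m]$, let $G$ print $\Phi^{k-1}(\mathtt x)$. On other inputs it prints nothing. Let $E$ be the counter of Section 4, which tosses the coin to evaluate the leaf $\mathtt x$ and accepts at value $1$. It uses $b$ bits and rejects on overflow. Since $3m<2^b$, no overflow occurs on an output of $G$.

**Lemma 7.2.** *There are an integer network of size $b+O(d)$ with one coin, and fixed times $t_1<t_2<\cdots$, with the following property. For every probability $p\in[\delta,1-\delta]$, its acceptance probability on $\omega$ is within $\delta$ of that of $\operatorname{Check}(E)$ on the subsequence of $\omega$ presented at these times. Both $t_1$ and the gaps $t_{i+1}-t_i$ are $2^{O(d)}$.*

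*Proof.* (1) *A controller with little work space.* We implement $\operatorname{Check}(E)$ by a Turing machine with $O(\log^2b)$ work cells. It can toss the coin, read and write the bits of a $b$-bit register, and read a table of $O(b)$ bits. The table holds $P$, the element $\zeta^{-m}$, and a defining polynomial of $\mathbb F'$.

The control information, $\xi$, and the stored elements of $H$ occupy $O(\log b)$ cells. Counter updates are performed in place in the register. So are pointer moves, since multiplication or division by $\zeta$ is a shift with a conditional addition of $P$. The pointer leaves its range exactly when the register becomes $1\in\mathbb F$.

To compute labels by Horner's rule, we need the individual coefficients of $1/(1+\zeta^q)$ and, at the start of a run, those of $\zeta^{s+m}=\zeta^s/\zeta^{-m}$. A quotient $A/B$ in $\mathbb F$ is the polynomial $U$ in the unique solution of

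$$UB+VP=A,\qquad\deg U,\ \deg V<b.$$

This is a nonsingular system of order $2b$ over $\mathbb F_2$. Its entries can be read from the register and the table. By Cramer's rule, each coefficient of $U$ is a determinant of order $2b$. Such determinants over $\mathbb F_2$ are computable in work space $O(\log^2b)$ [Ber84, Bor77].

The procedure needs $O(b)$ fair bits in total, for the round $j$ and for at most two choices of $\xi$ and $s$. We obtain them from pairs of tosses by von Neumann's method [vN51]. An attempt succeeds with probability $2p(1-p)\ge\delta$. Allowing $O(\log b)$ attempts per bit makes the total failure probability at most $\delta/2$.

A seed is drawn by filling the register with fair bits. The result fails to be $\zeta^s$ with $s\in[Q]$ with probability $(m+2)/2^b\le\delta/4$, and otherwise $s$ is uniform. After a failure of either kind, the controller continues with default values for undefined results. It can thus be coupled to agree with $\operatorname{Check}(E)$ except with probability $\delta$. In every run, it processes each input bit within $2^{O(\log^2b)}$ steps.

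(2) *Implementation by neurons.* Boolean gates and delays are instances of (1). A Turing machine with $O(d)$ cells can therefore be built from $O(d)$ neurons, with constant slowdown. This accommodates the controller.

The register is a ring of $b$ neurons, each of which copies its predecessor. One of them, the *port*, computes $\sigma(\text{predecessor}+\text{set}-\text{reset})$ instead. Two further rings, of lengths $d$ and $d+1$, each circulate a single $1$. By the Chinese remainder theorem they display the time modulo $b$, and hence identify the bit passing the port.

To access a bit, the controller marks the residues of its address modulo $d$ and $d+1$ in two arrays of $d$ and $d+1$ cells. A circuit of $O(d)$ gates detects when the two rings match the marks, and triggers the read or write at the port. Fixed delays align the signals. An access takes $O(b)$ steps.

A table of $b$ bits is addressed by the same two arrays, as a $d\times(d+1)$ matrix. For each column, one neuron computes

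$$\sigma\Big(\text{mark of this column}+\sum_{\text{rows with a }1\text{ in this column}}\text{mark of the row}-1\Big).$$

The disjunction of these neurons is the requested bit. All the tables together take $O(d)$ neurons.

Finally, a cyclic deterministic counter on $O(d)$ cells emits pulses at times $t_1<t_2<\cdots$, with waiting periods between $2^d$ and $2^{O(d)}$. For large $d$, such a period exceeds the time needed to process a bit. At each pulse the network samples the input lines, and it passes the data bit to the controller if the validation line is $1$. At the first pulse with validation $0$, the controller computes its verdict, which is output at the next pulse. The decision time thus depends only on $|\omega|$. The total size is $b+O(d)$. ∎

*Proof of Theorem 2.* Choose the largest $d$ for which the size bound of Lemma 7.2 is at most $N$. Then $b=N-O(\sqrt N)$. Put $D=m$, and let $\omega_k$ be a word whose sampled subsequence is $w(1^k0^{m-k})$. Its length is $2^{O(D)}$.

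Given $\beta\in\{0,1\}^D$, choose $p\in I_\beta$. Let $L_\beta$ consist of the words whose sampled subsequence is $w(1^k0^{m-k})$ for some $k$ with $\beta_k=1$. This language is finite. By Lemmas 4.1, 4.2, 5.2, 7.1 and 7.2, the network recognizes it with error at most $3\delta\le\varepsilon$ on every word.

For the converse, observe that a network of size $N$ decides within $2^N$ steps after the input ends. Otherwise a run of positive probability would repeat an undecided state, and repeating that loop would postpone the decision arbitrarily. If two assignments differ by at most $\Delta$ on each coin, coupling the tosses shows that their acceptance probabilities on $\omega$ differ by at most

$$N(|\omega|+2^N)\Delta.$$

If the languages differ, this quantity is at least $\gamma$ for some word shorter than $K(2^N)^2$. Hence $\Delta>2^{-C2^N}$ for a suitable constant $C$. ∎

*Proof of Corollary 3.2.* There are $2^{O(S^2)}$ threshold functions of $S+2$ Boolean variables [Mur71]. Integer networks of size at most $S$ with fair coins therefore recognize at most $2^{O(S^3)}$ languages. To include all $2^D$ languages $L_\beta$ requires $S=\Omega(D^{1/3})$. ∎

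## 8. DETERMINISTIC NETWORKS

Fix an $n$-state automaton that $\varepsilon$-recognizes $L$, and put $K=K(n)$. Tracking $v_\omega$ by rounded arithmetic gives an error bound that grows with $|\omega|$. We instead maintain an approximation to $v_u$ for *some* $u\sim\omega$, and let $u$ change from time to time.

### 8.1. Removing Rounding Error

Put $\theta=\gamma/16$. All vectors below are nonnegative with sum at most one. Say that $v$ *$\alpha$-represents* $\omega$ if $\|v-v_u\|\le\alpha$ for some $u\sim\omega$. In that case $vM_z$ $\alpha$-represents $\omega z$, for every word $z$.

Let $\lfloor\cdot\rfloor_\ell$ round all entries down to multiples of $2^{-\ell}$. Choose $\ell=O(n)$ with $2nK2^{-\ell}\le\theta$, and let $\mathcal V$ be the set of vectors whose entries are such multiples. Define

$$v^0=\lfloor\pi\rfloor_\ell,\qquad \operatorname{step}_a(v)=\big\lfloor v\lfloor M_a\rfloor_\ell\big\rfloor_\ell,$$

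and extend $\operatorname{step}$ to words. Each step adds an error of at most $2n2^{-\ell}$. So for $|z|<K$,

$$\|\operatorname{step}_z(v)-vM_z\|\le\theta,\qquad\|\operatorname{step}_z(v^0)-v_z\|\le\theta.\tag{4}$$

Let $\operatorname{test}(v)$ be the truth value of $v\lfloor\eta\rfloor_\ell>\frac12$. Since $5\theta<\gamma/2$,

$$v\text{ $4\theta$-represents }\omega\quad\Longrightarrow\quad\big(\operatorname{test}(v)\iff\omega\in L\big).\tag{5}$$

**Lemma 8.1.** *A deterministic algorithm using space $n^{O(1)}$, given the rounded automaton and $v\in\mathcal V$, halts with a vector $v^*\in\mathcal V$ such that, if $v$ $3\theta$-represents a word $\omega$, then $v^*$ $\theta$-represents $\omega$.*

*Proof.* Search $\mathcal V$ for a vector $v^*$ satisfying:

1. $v^*=\operatorname{step}_u(v^0)$ for some $u$ with $|u|<K$;
2. there is no $z$ with $|z|<K$ and $\operatorname{test}(\operatorname{step}_z(v^*))\ne\operatorname{test}(\operatorname{step}_z(v))$.

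Return $v^0$ if there is none. The two conditions concern reachability in fewer than $K$ steps, in graphs on $\mathcal V$ and $\mathcal V^2$. Vertices have $O(n^2)$ bits, and edges are computable in polynomial time. Savitch's recursion [Sav70] decides both conditions in polynomial space.

Suppose $v$ $3\theta$-represents $\omega$, and $v^*$ satisfies condition 1 with the word $u$. By (4) and (5), the two tests in condition 2 report whether $uz\in L$ and whether $\omega z\in L$. Condition 2 therefore holds exactly when no suffix shorter than $K$ separates $u$ from $\omega$, that is, when $u\sim\omega$.

The class of $\omega$ contains a word shorter than $K$, so the search succeeds. By (4), its result $\theta$-represents $\omega$. ∎

### 8.2. Running in the Background

The algorithm of Lemma 8.1 is slow: as a Turing machine it takes up to $W=2^{n^{O(1)}}$ steps, and the input does not wait. However, polynomially many digits suffice to record the effect of the letters that arrive in the meantime.

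*Proof of Theorem 3.* (1) *The algorithm.* Extend the input by blanks, whose matrix is the identity. Divide it into *blocks* of $B$ letters, where $B$ is a power of two chosen below. An *epoch* consists of $W$ blocks. Choose $\ell'=n^{O(1)}+\log_2B$ with $2nWB\,2^{-\ell'}\le\theta$.

The simulator stores a vector $v\in\mathcal V$, a matrix $R$, a block counter, and a configuration of the machine of Lemma 8.1. Initially $v=v^0$. At the start of an epoch it sets $R$ to the identity and starts the machine on $v$. For each block it does the following.

1. It multiplies the $B$ letter matrices along a balanced binary tree, and multiplies $R$ on the right by the result. Every factor and every product is rounded down to $\ell'$ digits.
2. If this is the first block containing a blank, it outputs $\operatorname{test}(vR)$.
3. It advances the machine by one step, unless the machine has halted.
4. If the epoch is over, it replaces $v$ by $\lfloor v^*R\rfloor_\ell$.

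(2) *Correctness.* All the matrices have norm at most one, so rounding errors add. An epoch involves at most $2WB$ roundings, each of norm at most $n2^{-\ell'}$. If $z$ is the part of the current epoch processed so far, then

$$\|R-M_z\|\le\theta.\tag{6}$$

We claim that at the start of each epoch, $v$ $3\theta$-represents the prefix $\omega'$ already read. This holds initially. If it holds at the start of an epoch, then $v^*$ $\theta$-represents $\omega'$ by Lemma 8.1. By (6), $v^*R$ $2\theta$-represents $\omega'z$ at the end of the epoch. The last rounding adds at most $\theta$, which proves the claim.

When the first blank is processed, the claim and (6) show that $vR$ $4\theta$-represents the whole input. By (5), the output is correct.

(3) *Size and timing.* The update for one block is a Boolean circuit, with the rounded automaton wired in. Its size is polynomial in $n$ and $B$. Its depth is $(n+\log B)^{O(1)}$, because the tree has $\log_2B$ levels and each matrix product acts on $(n+\log B)^{O(1)}$ bits. We can therefore choose $B=n^{O(1)}$ so that the depth is at most $B/2$.

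Replace the gates by neurons, and insert delays so that an update takes exactly $B$ steps. A shift register collects the next block during an update, and a ring counter of length $B$ gates the transfers. The network has size $n^{O(1)}$. It decides $O(B)$ steps after the input ends, at a time that depends only on the input length.

(4) *Stochastic networks.* Applying this construction with $n=2^N$ gives the bound $2^{O(N)}$.

For the lower bound, take $\beta_D=1$ in Theorem 2. The formula $\Phi^{D-1}(\mathtt x)$ has at least $2^{D-1}$ leaves, so the finite language $L_\beta$ contains a word at least that long. By pumping, a deterministic automaton for it has more than $2^{D-1}$ states. A deterministic integer network for it therefore has at least $D=2^{N-O(\sqrt N)}$ neurons. ∎

## 9. REMAINING GAPS

The long inputs in Theorem 2 cannot be avoided. A network that decides the $D$ test words within $T$ steps has acceptance probabilities that are $T$-Lipschitz in $p$. It can realize only $O(T)$ patterns on these words with bounded error, so $T=\Omega(2^D)$.

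Two questions remain open. The first is the constant in the exponent of the simulation cost $2^{\Theta(N)}$, both for fair coins and for deterministic networks. The second concerns rounding. Theorem 1 says that $O(n)$ digits *determine* the language of an automaton; it does not say that the rounded automaton still has bounded error on all words. We do not know whether every language in $\mathcal L_n$ has a bounded-error automaton with rational entries and polynomially many states.
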